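# Pairwise maximum-entropy fits to independent, sparsely firing neurons: noise-induced traps, a 3/2 threshold, and the inhibition that removes them

Claude

*Autonomous unpublished manuscript*

## Abstract

Rostami, Porta Mana and Helias observed that the Glauber dynamics of a fitted pairwise maximum-entropy model can be non-ergodic for practical purposes. They traced this to positive mean correlation and proposed a threshold inhibition as a remedy. We show that sampling noise alone can produce exponentially long relaxation times, and we determine how much inhibition is needed to prevent this.

We fit the model exactly to $T=Nm^{-a}$ time bins recorded from $N$ *independent* neurons, each firing with probability $m$. Here $a>1$, $m$ is a sufficiently small constant, and $N\to\infty$. The following hold with probability tending to one.

1. The fit exists, and its couplings are close to an explicit function of the data.
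2. Its relaxation time is exponential in $N$ if $a<3/2$, and is a bounded number of sweeps if $a>3/2$.
3. For $a<3/2$, an inhibition with threshold $m^b$, $0<b<1$, and strength $g\ln(1/m)$ restores a bounded relaxation time if $b>2-a$ and $g>3-2a$. It fails if either inequality is reversed.
4. From any initial state chosen independently of the recording, the dynamics equilibrates in $O(N)$ sweeps. Restarting from low and high activities therefore does not reveal the traps.

## Author summary

A pairwise model reproduces every measured correlation, including the part due to chance. When neurons fire rarely, small chance correlations become comparatively strong couplings. Some groups of neurons can then keep themselves active in the model, although the recorded neurons do not interact at all. For large, sparsely firing populations we find the recording length at which these spurious states disappear, and the weakest inhibition that removes them from shorter recordings.

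## 1 Introduction

A statistical model fitted to a recording describes both the neuronal population and the accidents of that particular recording. Pairwise maximum-entropy models [2] have about $N^2/2$ parameters, so these accidents can have collective effects. The matter is of some importance, because the models are explored through their Glauber dynamics, and their metastable states have been read as collective states of the population [3].

Rostami, Porta Mana and Helias [1] gave evidence that fitted models of large populations have a second, high-activity mode, which makes the dynamics practically non-ergodic. They attributed it to couplings that are excitatory on average. They recommended testing for it by restarting the dynamics from low and high activities. To remove it they added an inhibition that acts above an activity threshold. Later work relates the second mode to a first-order transition in models constrained by one or a few collective variables [4, 5].

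Here we ask how long a recording, and how much inhibition, rapid relaxation requires in the apparently most favourable case, that of independent neurons. A recording needs about $N/m$ bins to contain as many spikes as there are couplings. We prove that, for small $m$ and large $N$, rapid relaxation of the pairwise fit needs far more: the threshold is $Nm^{-3/2}$, in the sense of the exponent of $m$. Between these two lengths we give matching lower and upper bounds on the inhibition required.

Earlier work falls into two groups. The inverse problem with weak, noisy or random correlations has been studied by expansions and other methods of statistical physics [6, 7, 8]. Rigorous results on the dynamics concern models whose couplings are *given*. Rapid mixing is known under a spectral condition [9]. For Sherrington–Kirkpatrick (SK) couplings, efficient sampling is known in large fields or at high magnetization [10, 11, 12], and slow mixing at sufficiently low temperature [13].

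Our couplings are defined only implicitly, by the moment equations, and for $a<2$ their operator norm is far too large for the condition of [9]. Much of the work therefore consists in locating the exact fit when $T$ is proportional to $N$. We know of no earlier result that identifies the threshold between rapid and slow relaxation for such a fit.

Section 2 defines the models, states the theorems, and explains the exponent $3/2$ intuitively. Section 3 discusses their meaning and limits. All proofs are in Section 4.

## 2 Results

### 2.1 Preliminaries: data, models, and Glauber dynamics

**Data.** The recording consists of independent Bernoulli($m$) variables $s_i(r)$, for neurons $i\le N$ and bins $r\le T$. Its empirical means and covariances are $\hat m_i$ and $\hat c_{ij}$.

**Models.** We identify a state $s\in\{0,1\}^N$ with its set $A$ of active neurons, and write $S=|A|$. The pairwise model and the inhibited model of [1] are
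$$
P_{\rm p}(s)\propto Q(s):=\exp\Big(\sum_i\mu_is_i+\sum_{i<j}\Lambda_{ij}s_is_j\Big),\qquad
P_{\rm i}(s)\propto Q(s)\,e^{\Lambda_{\rm I}(S-N\theta)_+},
$$
with $\Lambda$ symmetric and of zero diagonal. The threshold $\theta$ and the strength $\Lambda_{\rm I}\le0$ are chosen beforehand. The *fit* is the choice of $(\mu,\Lambda)$ for which $P_{\rm i}$ has the empirical means and covariances. It is unique if it exists, and it is the maximum-likelihood estimate [15].

**Dynamics.** In the Glauber dynamics each neuron is resampled, at rate one, from its conditional distribution under $P_{\rm i}$. One unit of time is a *sweep*. The relaxation time $t_{\rm rel}$ is the inverse of the spectral gap.

**Standing assumptions.** Fix $a>1$, $g\ge0$, and $0<b<1$ with $a+b\neq2$. Put
$$
L=\ln(1/m),\qquad T=\lceil Nm^{-a}\rceil,\qquad N\theta=\lceil Nm^{b}\rceil,\qquad \Lambda_{\rm I}=-gL,
$$
$$
g_*=\begin{cases}g&\text{if }a+b>2,\\0&\text{if }a+b<2.\end{cases}
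$$
The ordinary pairwise model is the case $g=0$. Each theorem holds for every fixed $m$ below some $m_0(a,b,g)>0$. *With high probability* means with probability tending to one, over the recording, as $N\to\infty$. The letter $\kappa$ denotes a positive constant independent of $N$.

### 2.2 The problem: traps made of noise

#### 2.2.1 The fitted couplings

Define the *noise matrix* $W$ and its scales by
$$
W_{ij}=\frac1{m^2T}\sum_{r=1}^T(s_i(r)-m)(s_j(r)-m)\quad(i\ne j),\qquad W_{ii}=0,
$$
$$
\beta^2=(1-m)^2m^{a-2},\qquad y_k=\beta\sqrt{k/N}.
$$
For a matrix $M$, let $\|M\|$ be its operator norm, and let $\|M\|_k$ be the largest norm of a principal submatrix with at most $k$ rows. Put $K_{ij}=e^{\Lambda_{ij}}-1$.

**Theorem 1.** *With high probability the fit exists, $P_{\rm i}(S>4mN)\le e^{-\kappa N}$, and*
$$
\|K-W\|_k\le L^{-10}\big(1+y_k\sqrt L\big)\quad\text{for all }k.
$$

Thus the independent-pair formula $\Lambda_{ij}\approx\ln(1+\hat c_{ij}/m^2)$, familiar from [6], is accurate in these norms. For $a<2$, eq. (5) below shows that the mean coupling is close to $-\beta^2/(2N)$. The fitted network is then *inhibitory* on average, and the mechanism of [1] is absent.

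#### 2.2.2 Exponentially slow relaxation

**Theorem 2.** *Suppose $2a+g_*<3$. With high probability $t_{\rm rel}\ge e^{\kappa N}$. More precisely, there is a set $\mathcal B$ of states, all satisfying*
$$
3\le\frac{S/N}{(2-a)L\,m^{2-a}}\le5,
$$
*such that the dynamics started from $P_{\rm i}(\cdot\mid\mathcal B)$ remains in $\mathcal B$ for $e^{\kappa N}$ sweeps with probability at least $1-e^{-\kappa N}$.*

These traps escape the restart test.

**Theorem 3.** *Under the standing assumptions, start the dynamics from any state chosen independently of the recording. After $C_mN$ sweeps, with $C_m$ independent of $N$, its total-variation distance from $P_{\rm i}$ tends to zero in probability.*

#### 2.2.3 Intuitive origin of the exponent

This paragraph is heuristic. When $k$ neurons are active, the input to a neuron has three parts: a bias $-L$, a mean inhibition $-y^2/2$, and noise of standard deviation $y=y_k$. There are about $e^{k\ell}$ sets of size $k$, with $\ell\approx\ln(N/k)$. In the most favourable one, the noise gives each member an input $2y\sqrt\ell$. That set sustains itself if
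$$
2y\sqrt\ell-y^2/2>(1+g_*)L .
$$
The left side has its maximum, $2\ell$, at $y^2=4\ell$. There $k/N$ equals $m^{2-a}$ up to a logarithm, so $\ell\approx(2-a)L$, and the inhibition is switched on precisely when $b>2-a$. The condition becomes $2a+g_*<3$.

### 2.3 Eliminating the traps: longer recordings or sufficient inhibition

The exponents in Theorem 2 cannot be improved.

**Theorem 4.** *Suppose $2a+g_*>3$. With high probability $t_{\rm rel}\le C$, where $C$ depends only on $a,b,g$.*

Together, Theorems 2 and 4 give the following picture.

| Recording length | Inhibition | Relaxation time |
|---|---|---|
| $a>3/2$ | any $b$, $g$, including none | bounded |
| $1<a<3/2$ | threshold too high: $b<2-a$ | exponential |
| $1<a<3/2$ | too weak or absent: $g<3-2a$ | exponential |
| $1<a<3/2$ | $b>2-a$ and $g>3-2a$ | bounded |

## 3 Discussion

### 3.1 Summary

Positive mean correlation is not necessary for non-ergodicity of a fitted model. For independent, sparsely firing neurons, the pairwise fit has exponentially long-lived traps until the recording reaches about $Nm^{-3/2}$ bins. The inhibition of [1] removes them throughout the range $a>1$, and $\Lambda_{\rm I}=\ln m$ is always strong enough. Its threshold, however, must lie below the activity of the traps, which is between $m$ and $\sqrt m$ up to logarithms.

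### 3.2 What is and is not claimed

Theorem 2 concerns the spectral gap, and hence the worst initial state. The traps have exponentially small probability, and we do not claim that they form a second mode of the distribution of $S$. By Theorem 3 they do not obstruct sampling from an ordinary starting point.

The results assume equal firing probabilities, independent bins, and an exact, unregularized fit. We have not estimated $m_0$, and logarithmic factors may be important at experimental firing rates. The range $a\le1$ and the boundaries in the table remain open. The recording of [1] has $T/N\approx m^{-2.5}$, so nothing here suggests that the bistability seen there was due to noise.

### 3.3 The wider picture

Two inferences about fitted models are unsafe in general. A very long-lived state of the model need not reflect any interaction in the population. And agreement between runs from all prescribed starting activities need not imply rapid relaxation.

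## 4 Materials and Methods

### 4.1 Conventions

Put $\varepsilon=L^{-10}$ and $\ell=(2-a)L$. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $a,b,g$. The symbols $O_m(\cdot)$, $o(\cdot)$ and the words *exponentially small* refer to $N\to\infty$ at fixed $m$. Since $a>1$,
$$
(1+\beta)^2m\le m^c,
$$
and $m^c$ is smaller than any fixed power of $1/L$. We write $|\cdot|$ for the Euclidean norm of a vector, $\circ$ for the entrywise product, and $\sigma(x)=1/(1+e^{-x})$.

For sets of neurons $U,A$ define
$$
Y(U,A)=\sum_{j\in U}\sum_{i\in A}W_{ij},\qquad X(A)=\tfrac12Y(A,A).
$$
The entries of $W$ above the diagonal are centred and uncorrelated, with variance $(\beta^2+o(1))/N$. Hence, for $|A|=k$,
$$
\operatorname{Var}X(A)=\tfrac12y_k^2k+o(N),\qquad
\operatorname{Var}Y(U,A)=y_k^2\big(|U|+|U\cap A|^2/k\big)+o(N).\tag{1}
$$

### 4.2 The noise matrix

**Lemma 1.** *With high probability:*

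*(a) $\max_i|\hat m_i-m|=o(1)$ and $\sum_i(\hat m_i-m)^2\le C\beta^2m^3$;*

*(b) $\|W\|\le4\beta$;*

*(c) $\|W\|_k\le Cy_k\sqrt L$ for all $k\ge mN$;*

*(d) $\sum_{j\in U,\,i\in A}W_{ij}^2=|U|\,y_{|A|}^2+o(N)$, uniformly in $U,A$.*

*Proof.* Let $\Xi$ be the $N\times T$ matrix with entries $s_i(r)-m$, let $\Xi_U$ be its rows in $U$, and put $v=m(1-m)$.

Part (a) follows from Hoeffding's and Chebyshev's inequalities. By the Bai–Yin theorem [16], the singular values of $\Xi$ lie between $\sqrt v(\sqrt T\pm\sqrt N)$, up to $o(\sqrt N)$. The diagonal entries of $\Xi\Xi^{\top}$ are uniformly $vT+o(N)$. This gives (b), and also $\|\Xi\|^2\le2mT$.

(c) We use the restricted isometry property of matrices with independent sub-Gaussian entries and fixed aspect ratio [17]. It says that, for any tolerance, there is $\delta>0$ such that with high probability every $2\delta N$ rows, and every $2\delta N$ columns, have normalized Gram matrix within that tolerance of the identity. So for some $\delta=\delta(m,a)$:

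- $\|\Xi_U\Xi_{U'}^{\top}\|\le mN$ for all disjoint $U,U'$ of size at most $\delta N$;
- any $\delta N$ columns of $\Xi$ form a matrix of squared norm at most $2mN$.

Now let $U,U'$ be disjoint and of size at most $k$, and let $u,u'$ belong to $1/4$-nets of their unit spheres. There are at most $(eN/k)^{2k}81^k\le e^{3kL}$ choices. Split each vector into a *flat* part, with entries at most $(\delta N)^{-1/2}$ in modulus, and a part with at most $\delta N$ nonzero entries. The two sparse parts contribute at most $mN$ to $u^{\top}\Xi_U\Xi_{U'}^{\top}u'$. What remains is two terms, each with one flat factor.

Suppose, then, that $u$ is flat, and put $\zeta=\Xi_{U'}^{\top}u'$, so that $|\zeta|^2\le2mT$. The $\lfloor\delta N\rfloor$ largest entries of $\zeta$ contribute at most $2mN$. The other entries are $O_m(1)$. Conditionally on $\Xi_{U'}$, their contribution is a sum of independent centred terms of size $O_m(N^{-1/2})$, with total variance at most $2m^2T$. By Bernstein's inequality it exceeds $5m\sqrt{TkL}$ in modulus with probability at most $2e^{-5kL}$.

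Since $N^2\le Tk$, a union bound gives $\|W_{UU'}\|\le Cy_k\sqrt L$ for all such $U,U'$. Finally, $W_{AA}$ is four times the average of the blocks $W_{U,A\setminus U}$ over all $U\subseteq A$.

(d) We use a fourth-moment argument, as in [18]. Let $x_i$ be the rows of $\Xi/\sqrt v$, and put $H_{ij}=((x_i\cdot x_j)^2-T)/T^2$ for $i\ne j$, with $H_{ii}=0$. It suffices to show that $\|H\|\to0$ in probability. We have $\mathrm EH_{ij}^4=O_m(T^{-4})$. For distinct $i,j,l$,
$$
T^4\,\mathrm E[H_{ij}H_{jl}\mid x_i,x_l]=(|x_i|^2-T)(|x_l|^2-T)+2(x_i\cdot x_l)^2+O_m(T),
$$
which has root mean square $O_m(T)$. In $\mathrm E\operatorname{tr}H^4$, terms with four distinct indices therefore contribute $O_m(N^4T^{-6})$, and the others $O_m(N^3T^{-4})$. Both tend to zero. ∎

With high probability no bin has more than $2mN$ active neurons. From now on, in computing expectations, we set the contribution of any such bin to zero. This changes first and second moments by exponentially small amounts.

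**Lemma 2.** *Let $|A|=k\ge mN$, let $U$ be any set, and put $\bar n=\max(k,|U|)$. Let $Z=c_1X(A)+c_2Y(U,A)$, where $\lambda=\max(|c_1|,|c_2|)$ satisfies $\lambda\le L$ and $\lambda y_k\le L^2$. Then*
$$
\ln\mathrm Ee^{Z}\le\tfrac12\operatorname{Var}Z+m^c\bar n.
$$

*Proof.* Let $Z_r$ be the contribution of bin $r$. In that bin write $\xi_i=s_i(r)-m$ and $\xi_U=\sum_{i\in U}\xi_i$. The bin contributes $(\xi_U\xi_A-\sum_{i\in U\cap A}\xi_i^2)/(m^2T)$ to $Y(U,A)$.

In a retained bin $|\xi_U|\le2mN$, and
$$
|Z_r|\le C\lambda\beta^2m\Big(1+\frac{\xi_U^2+\xi_A^2}{mN}\Big).
$$
Bernstein's inequality gives $\Pr(|\xi_U|>x)\le2e^{-x^2/(4mN)}$ for $x\le2mN$. Rosenthal's inequality gives $(\mathrm EZ_r^{12})^{1/12}\le C\lambda\sqrt{k\bar n}/(mT)$. Therefore
$$
\mathrm Ee^{4|Z_r|}\le C,\qquad T(\mathrm EZ_r^{12})^{1/4}\le C(\lambda y_k)^3m\beta\,\bar n\le m^c\bar n.\tag{2}
$$
Now sum $\ln\mathrm Ee^{Z_r}\le\mathrm EZ_r+\frac12\mathrm EZ_r^2+\mathrm E|Z_r|^3e^{|Z_r|}$ over the bins and apply Hölder's inequality. ∎

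**Lemma 3.** *Let $a<2$ and $k=\lfloor4\ell N/\beta^2\rfloor$. With high probability,*
$$
\max_{|A|=k}X(A)\ge2\ell k-Ck\sqrt L .
$$

*Proof.* First suppose that $W$ has independent Gaussian entries of the same variance. This is the problem of the principal submatrix with the largest sum (see [14]), and we use Frieze's combination of second moment and concentration [19].

Put $M=\binom Nk$, $\omega=\sqrt{2\ln M}$, and $\nu^2=\operatorname{Var}X(A)=2\ell k+o(N)$. Note that $\ln M=k(\ell+O(\ln L))$. The number of sets with $X(A)\ge\nu\omega$ has mean at least $c/\omega$.

Two sets sharing $qk$ elements have correlation at most $q^2$. They both qualify with probability at most $M^{-2/(1+q^2)}\le M^{-2+q}$. The fraction of pairs with this overlap is at most $2^k(k/N)^{qk}$. So the second moment is at most $(k+1)(2e)^k$, and the maximum exceeds $\nu\omega$ with probability at least $e^{-2k}$. Gaussian concentration then gives
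$$
\mathrm E\max X\ge\nu\omega-2\nu\sqrt k\ge2\ell k-Ck\sqrt L .
$$

We pass to the true $W$ by Lindeberg's method [20]. The quantity $\Psi=L^{-1}\ln\sum_Ae^{LX(A)}$ is within $k$ of the maximum. Replace the bins one at a time by Gaussian matrices of the same covariance.

Let $h(A)$ be the contribution of one bin to $LX(A)$, and let $\langle\cdot\rangle$ be the Gibbs average over $A$ defined by the other bins. Taylor's theorem gives
$$
\ln\langle e^h\rangle=\langle h\rangle+\tfrac12\big(\langle h^2\rangle-\langle h\rangle^2\big)+O\big(\langle|h|^3e^{|h|}\rangle\langle e^{|h|}\rangle\big).
$$
The explicit terms have the same expectation in the two cases, up to exponentially small errors. The bounds (2) hold also for the Gaussian bins, so the remainders add up to at most $m^ck$ in expectation. Finally, $\ln\langle e^h\rangle$ has bounded second moment, so the Efron–Stein inequality gives $\operatorname{Var}\Psi=O_m(N)$. ∎

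### 4.3 Admissible multipliers

We shall reach the data by multiplying the off-diagonal covariances by a factor $z$ that grows from $0$ to $1$. Put $w_k=1+zy_k\sqrt L$. Call $(\mu,\Lambda)$ *$z$-admissible* if
$$
\|K-zW\|_k\le\varepsilon w_k\ \text{ for all }k,\qquad\sum_i\big(|\mu_i+L|-\varepsilon\big)_+^2\le\varepsilon^2mN.\tag{3}
$$
By Lemma 1 this implies
$$
\|K\|\le C(1+\beta),\qquad\|K\|_k\le Cw_k,\qquad|K_{ij}|\le\|K\|_{2mN}\le2\varepsilon.\tag{4}
$$
Let $F_j=\mu_j+\sum_{i\in A}\Lambda_{ij}$ be the input to neuron $j$ in state $A$, before inhibition.

**Lemma 4.** *With high probability the following hold for all $z\in[0,1]$ and all $z$-admissible multipliers.*

*(a) If $|A|=k\ge mN$, $|U|=n$ and $\bar n=\max(n,k)$, then*
$$
\sum_{j\in U}\mu_j=-Ln+O(\varepsilon\bar n),\qquad
\sum_{j\in U,\,i\in A}\Lambda_{ij}=zY(U,A)-\tfrac12z^2y_k^2n+O(\varepsilon w_k^2\bar n).\tag{5}
$$

*(b) If $|A|\le k$, $k\ge mN$ and $y_k\le1/L$, then $F_j\le-L+\frac12$ for all but $Ck/L$ neurons.*

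*(c) $\sum_{|A|=k}Q(A)\le(3/4)^k$ for every $k\ge4mN$.*

*Proof.* (a) The first formula follows from (3) and the Cauchy–Schwarz inequality.

For the second, the $U\times A$ block of $K-zW$ has norm at most $C\varepsilon w_k\sqrt{\bar n/k}$ and rank at most $k$. So its entries sum to $O(\varepsilon w_k\bar n)$, and its Frobenius norm is $O(\varepsilon w_k\sqrt{\bar n})$. With Lemma 1(d), this gives
$$
\sum_{j\in U,\,i\in A}K_{ij}^2=z^2y_k^2n+O(\varepsilon w_k^2\bar n).
$$
Now use $\Lambda_{ij}=K_{ij}-\frac12K_{ij}^2+O(\varepsilon K_{ij}^2)$.

(b) We have $F_j\le\mu_j+(Ks)_j$. By (3), at most $C\varepsilon^2mN$ neurons have $\mu_j>-L+\frac14$. If $|U|\le k$ and $(Ks)_j>\frac14$ on $U$, then $|U|/16\le\|K\|_{2k}^2k\le Ck/L$. So at most $Ck/L$ neurons have $(Ks)_j>\frac14$.

(c) By (5),
$$
\ln Q(A)=-Lk+zX(A)-\tfrac14z^2y_k^2k+O(\varepsilon w_k^2k).
$$
If $zy_k>L$, Lemma 1(c) shows that this is at most $-Lk$.

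If $zy_k\le L$, Lemma 2 and Markov's inequality give
$$
\sum_{|A|=k}e^{zX(A)-z^2y_k^2k/4}\le\binom Nke^{k/100},
$$
except with exponentially small probability. This therefore holds for all such $k$ and all $z$ in a grid of mesh $1/N$. Rounding $z$ down to the grid changes the exponent by $O_m(1)$.

In both cases the sum of the weights is at most $(emN/k)^ke^{k/50}\le(3/4)^k$. ∎

### 4.4 A smoothly inhibited model and its spectral gap

As a tool we introduce
$$
P_{\rm s}(s)\propto Q(s)\exp\Big(-\sum_{l<S}\varphi(l)\Big),\qquad\varphi(l)=m^{-4}(l/N-4m)_+^2 .
$$
The unnormalized weights of $P_{\rm s}$, $P_{\rm i}$, $P_{\rm p}$ increase in that order, and they coincide for $S\le4mN$. Since $Q(\emptyset)=1$, Lemma 4(c) shows that, for admissible multipliers, *the three distributions are exponentially close in total variation*.

For any of them, let $p_j$ be the conditional firing probability of neuron $j$, and put $V_j=p_j(1-p_j)$ and $e_j=s_j-p_j$. Let $\partial_jf$ be the change in $f$ when $s_j$ goes from $0$ to $1$. The generator and the Dirichlet form are
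$$
\mathcal Lf=-\sum_je_j\,\partial_jf,\qquad\mathcal E(f)=\sum_j\mathrm E\,V_j(\partial_jf)^2 .
$$

The next proof uses the discrete Bochner method [21]. A two-spin estimate of the kind in its first step was used for the SK model by Wang [22]. The use of norms of small submatrices has precedents in [10, 11].

**Lemma 5.** *For admissible multipliers, $\operatorname{Var}_{\rm s}f\le2\mathcal E_{\rm s}(f)$ for all $f$. Moreover, under $P_{\rm s}$, $\sum_j\Lambda_{ij}^2V_j\le C\varepsilon^2$ for every $i$ and in every state.*

*Proof. Step 1: two neurons.* Consider two neurons with arbitrary biases and a coupling $J$ of small modulus. We claim that
$$
\mathrm E[e_1e_2\,\partial_1f\,\partial_2f]\ge-J\,\mathrm E[V_1V_2\,\partial_1f\,\partial_2f]-CJ^2\,\mathrm E\big[V_1V_2\big((\partial_1f)^2+(\partial_2f)^2\big)\big].\tag{6}
$$
Write $\partial_1f=d_1+s_2D$ and $\partial_2f=d_2+s_1D$. Let $q$ be the value of $V_1V_2$ at $J=0$. Uniformly in the biases,
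$$
V_1V_2=q(1+O(J)),\qquad P(s_1,s_2)\,e_1e_2=(-1)^{s_1+s_2}q(1+O(J)).
$$
Also $\mathrm Ee_1e_2=-\mathrm E[V_1\partial_1p_2]=-Jq(1+O(J))$. Expanding in $d_1,d_2,D$ gives
$$
\mathrm E[(e_1e_2+JV_1V_2)\partial_1f\,\partial_2f]=q\Big[(1+O(J))D^2+O\big(|JD|(|d_1|+|d_2|)\big)+O(J^2|d_1d_2|)\Big].
$$
This is at least $q[\frac12D^2-CJ^2(d_1^2+d_2^2)]$. Since $d_i^2\le2(\partial_if)^2+2D^2$, inequality (6) follows.

*Step 2: few neurons are responsive.* In every state, $p_j\le2m$ outside a set of at most $mN$ neurons. For $S\le6mN$ this follows from Lemma 4(b). For $S>6mN$ we have $\varphi(S-1)\ge m^{-2}$, while at most $m^4\|K\|^2N$ neurons have $(Ks)_j>m^{-2}$, and the biases are controlled by (3).

Put $V=\operatorname{diag}(V_j)$. Splitting off the exceptional set and using (4), we get
$$
\|V^{1/2}KV^{1/2}\|\le\|K\|_{mN}+C\sqrt m\|K\|\le3\varepsilon,\qquad
\sum_jK_{ij}^2V_j\le\|K\|_{2mN}^2+2m\|K\|^2\le5\varepsilon^2 .
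$$
The second bound proves the last claim of the lemma. It also bounds the row sums of $(K\circ K)V$, and hence the norm of $V^{1/2}(K\circ K)V^{1/2}$. Thus $\|V^{1/2}\Lambda V^{1/2}\|\le4\varepsilon$.

*Step 3: summation.* Given the other neurons, the pair $i,j$ has coupling $\Lambda_{ij}-\gamma(S-s_i-s_j)$, where $\gamma(l)=\varphi(l+1)-\varphi(l)$. This equals $\Lambda_{ij}-\gamma(S)+O_m(N^{-2})$, and $0\le\gamma=O_m(1/N)$.

Apply (6) to the off-diagonal terms of $\mathrm E(\mathcal Lf)^2$. The part $-\gamma(S)$ contributes $\mathrm E\,\gamma(S)(\sum_jV_j\partial_jf)^2\ge0$, up to an error $o(1)\mathcal E(f)$. Step 2 bounds the rest. So
$$
\mathrm E(\mathcal Lf)^2\ge(1-C\varepsilon-o(1))\,\mathcal E(f).
$$
Taking $f$ to be an eigenfunction shows that the gap is at least $\frac12$. ∎

We record a standard consequence [23]. If $|\partial_jf|\le B$ and $\sum_jV_j(\partial_jf)^2\le B^2$ in every state, then
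$$
\mathrm E_{\rm s}\exp\big(c|f-\mathrm E_{\rm s}f|/B\big)\le C.\tag{7}
$$
Indeed, for $|\lambda|\le c/B$, Lemma 5 applied to $e^{\lambda f/2}$ gives $(1-C\lambda^2B^2)\mathrm Ee^{\lambda f}\le(\mathrm Ee^{\lambda f/2})^2$, and one iterates.

### 4.5 Locating the fit: proof of Theorem 1

**Lemma 6.** *Suppose that $(\mu,\Lambda)$ is $z$-admissible, and that $P_{\rm i}$ has means $\hat m_i$ and off-diagonal covariances $z\hat c_{ij}$. Then the inequalities (3) are strict.*

*Proof.* Here expectations are under $P_{\rm p}$, and $p_j=\sigma(F_j)$. Passing between the three models changes the expectation of any polynomially bounded quantity by an exponentially small amount. We omit these errors.

*Biases.* By Lemma 5, inequality (7) applies to $F_i$ with $B=C\varepsilon$. Expand $\mathrm E\sigma(F_i)=\hat m_i$ to second order about $\mathrm EF_i$, using $|\sigma'|,|\sigma''|\le\sigma$. This gives $\mathrm EF_i=-L+O(\varepsilon^2)$. A second use of (7) gives
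$$
\Pr(p_i>2m)\le m^{20},\qquad\mathrm EV_i=m+O(m^2),\qquad\operatorname{Var}V_i\le C\varepsilon^2m^2.\tag{8}
$$
On the other hand, $\mathrm EF_i=\mu_i+(K\hat m)_i+O(m\|K\|^2)$. So $(|\mu_i+L|-\varepsilon)_+\le|(K\hat m)_i|$. Since $|K\hat m|^2\le C(1+\beta)^2m^2N<\varepsilon^2mN$, the second inequality in (3) is strict.

*Couplings.* The variable $e_i$ is orthogonal to all functions of the other neurons. Hence, for $i\neq j$,
$$
\operatorname{Cov}(s_i,s_j)=\operatorname{Cov}(p_i,e_j+p_j)=\mathrm E[V_j\,\partial_jp_i]+\operatorname{Cov}(p_i,p_j).\tag{9}
$$
If $s_j=0$, then $\partial_jp_i=K_{ij}V_i/(1+K_{ij}p_i)$. If $s_j=1$, then $\partial_jp_i=K_{ij}V_i(1+O(K_{ij}))$. Thus
$$
\partial_jp_i=K_{ij}V_i+R_{ij},\qquad|R_{ij}|\le CK_{ij}^2\,p_i(p_i+s_j).
$$
By (8), the first term on the right of (9) is
$$
K_{ij}\,\mathrm EV_i\,\mathrm EV_j+K_{ij}\operatorname{Cov}(V_i,V_j)+O(m^3K_{ij}^2).
$$
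Schur's inequality states that $\|M\circ M'\|\le\|M\|\max_iM'_{ii}$ when $M'$ is positive semidefinite. It follows that this matrix differs from $m^2K$, in the norm $\|\cdot\|_k$, by at most
$$
C\varepsilon^2m^2\|K\|_k+Cm^3(1+\beta)^2.\tag{10}
$$

For the second term, let $u$ be a unit vector and put $G_j=\sum_iu_iK_{ij}V_i$. By Lemma 5,
$$
\operatorname{Var}\Big(\sum_iu_ip_i\Big)\le4\sum_j\mathrm EV_jG_j^2+4\sum_j\mathrm EV_j\Big(\sum_iu_iR_{ij}\Big)^2 .
$$
By (8), $(\mathrm EV_jR_{ij}^2)^{1/2}\le Cm^2K_{ij}^2$. Minkowski's inequality then bounds the last sum by $Cm^4\|K\circ K\|^2\le Cm^4(1+\beta)^4$.

In the first sum we distinguish whether $p_j\le2m$:
$$
\sum_j\mathrm EV_jG_j^2\le2m\|K\|^2\max_i\mathrm EV_i^2+m^{10}\sum_j(\mathrm EG_j^4)^{1/2}.
$$
Only a crude bound on the fourth moments is needed. Taylor's theorem gives, in every state,
$$
\sum_l(\partial_lG_j)^2\le C\big(\|\Lambda\|^2+\|\Lambda\circ\Lambda\|^2\big)\sum_iu_i^2K_{ij}^2\le C(1+\beta)^4\sum_iu_i^2K_{ij}^2 .
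$$
Together with (7) and $\sum_j(\mathrm EG_j)^2\le\|K\|^2$, this yields $\sum_j(\mathrm EG_j^4)^{1/2}\le C(1+\beta)^6\le m^{-3}$.

So the matrix $\operatorname{Cov}(p_i,p_j)$ has norm at most $Cm^3(1+\beta)^2$, with or without its diagonal.

Finally, $\hat c_{ij}=m^2W_{ij}-(\hat m_i-m)(\hat m_j-m)$ for $i\ne j$. Combining this with Lemma 1(a), (9) and (10), we obtain
$$
\|K-zW\|_k\le C\varepsilon^2w_k+Cm(1+\beta)^2<\varepsilon w_k.\qquad∎
$$

To prove Theorem 1, consider the set of $z\in[0,1]$ for which some multipliers satisfy the hypothesis of Lemma 6.

This set contains $0$. To see this, first take $\Lambda_{\rm I}=0$, where the independent model serves. Then lower $\Lambda_{\rm I}$ continuously to $-gL$, and afterwards raise $z$ from $0$ to $1$. Lemmas 4–6 hold uniformly along this whole path, because they use only that the inhibited weights lie between those of $P_{\rm s}$ and $P_{\rm p}$.

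The set of points of the path that have an admissible solution is closed, by compactness. It is also open. Indeed, the moment map of a minimal exponential family has an invertible Jacobian [15], so a solution continues locally, and by Lemma 6 it remains admissible. The whole path therefore has admissible solutions.

At its end we obtain a $1$-admissible fit. The bound on $P_{\rm i}(S>4mN)$ is Lemma 4(c). ∎

### 4.6 Firing probabilities in the fitted model

From now on $z=1$, and $p_j\le e^{F_j}$ is the firing probability in the fitted model $P_{\rm i}$.

Call $k$ *intermediate* if $1/(2L)\le y_k\le2L$. Such $k$ exist only if $a\le2$, and they satisfy
$$
\ln(N/k)=\ell+O(\ln L),\qquad k\ge m^{1-c}N .
$$
In a state of intermediate size, the inhibition acts on all neurons if $a+b>2$, and on none otherwise. Put $L'=(1+g_*)L$. By (5), the mean total input to a set $U$ of $n\le k$ neurons is then
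$$
-L'-\tfrac12y_k^2+Y(U,A)/n+O(L^{-7}k/n).\tag{11}
$$

**Lemma 7.** *Fix $\tau>0$, depending only on $a,b,g$. With high probability, in every state with $|A|=k$:*

*(a) if $y_k\le1/L$, then $\sum_jp_j\le0.9\max(k,2mN)$;*

*(b) if $y_k\ge L$, then $\sum_jp_j\le0.9k$;*

*(c) if $k$ is intermediate, the neurons with $p_j\le m^\tau$ contribute at most $m^ck$ to $\sum_jp_j$.*

*Proof.* Part (a) follows from Lemma 4(b), since $e^{1/2}/2<0.9$.

(b) By (5) and Lemma 1(c), the mean of $F_j$ over any $\lceil k/2\rceil$ neurons is at most $-L-y_k^2/4\le-2L$. Hence $\sum_jp_j\le k/2+m^2N$.

(c) Let $U$ be disjoint from $A$, with $|U|=n\ge Lk$. By Lemma 2,
$$
\Pr\big[Y(U,A)\ge n\big(\tfrac12y_k^2+\ln(N/n)+3\big)\big]\le e^{-n(\ln(N/n)+2.5)} .
$$
There are at most $e^{n(\ln(N/n)+2)}$ pairs $(U,A)$, so with high probability none of these events occurs.

By (5), the $n$-th largest $p_j$ outside $A$ is then at most $e^4mN/n$, for every $n\ge Lk$. These values add up to at most $CmNL\le m^ck$. At most $(L+1)k$ neurons remain, and those with $p_j\le m^\tau$ contribute at most $(L+1)m^\tau k$. ∎

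### 4.7 Construction of a trap: proof of Theorem 2

As in [13], we obtain a bottleneck from a state in which nearly all neurons are stable by a margin.

The hypothesis gives $\ell<L'<2\ell$. Choose $\tau>0$ with $\ell+4\tau L\le L'\le2\ell-4\tau L$. Take $k$ as in Lemma 3, so that $y_k^2=4\ell+o(1)$. Put $n=\lceil\eta k\rceil$, where the constant $\eta\le1/100$ is chosen below. Let $A_0$ be a set of size $k$ with $X(A_0)\ge x_0:=2\ell k-Ck\sqrt L$.

*The margin.* With high probability, every $U$ of size $n$ satisfies
$$
Y(U,A_0)\ge(4\ell-\tau L)n\ \text{ if }U\subseteq A_0,\qquad Y(U,A_0)\le3\ell n\ \text{ if }U\cap A_0=\emptyset.\tag{12}
$$
We prove this by a union bound over all candidates $A$ for $A_0$.

If $U\subseteq A$, then $\operatorname{Cov}(X,Y)=4\ell n+o(N)$ and $\operatorname{Var}Y\le8\ell n$. Apply Lemma 2 to $X-\frac\tau8Y$. The probability that $X\ge x_0$ and the first inequality in (12) fails is at most
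$$
\exp\big(-\ell k-\tau^2Ln/16+Ck\sqrt L\big).
$$
There are at most $\exp(\ell k+O(k\ln L))$ such pairs.

If $U\cap A=\emptyset$, then $X$ and $Y$ are uncorrelated. Lemma 2, applied to $X+\frac34Y$, bounds the corresponding probability by
$$
\exp\big(-\ell k-\tfrac98\ell n+Ck\sqrt L\big).
$$
There are at most $\exp(\ell k+\ell n+O(k\ln L))$ such pairs. For small $m$ both union bounds are exponentially small.

*The margin persists nearby.* Let $D$ be the Hamming distance from $A_0$, and put $\mathcal B=\{D\le10n\}$. Its states have the activities stated in the theorem. For $A\in\mathcal B$ we have $y_{|A|}^2=4\ell+O(\eta L)$, and by Lemma 1(c),
$$
|Y(U,A)-Y(U,A_0)|\le\sqrt{10}\,n\|W\|_{11n}\le C\sqrt\eta\,Ln,
$$
with $C$ independent of $\eta$.

Choose $\eta$ small in terms of $\tau$. By (11) and (12), the mean total input is then at least $2\tau L$ on any $n$ neurons of $A_0$, and at most $-2\tau L$ on any $n$ neurons outside it. So fewer than $n$ neurons of $A_0$ have $1-p_j>m^\tau$, and fewer than $n$ others have $p_j>m^\tau$. Lemma 7(c) gives
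$$
\sum_{j\in A_0}(1-p_j)+\sum_{j\notin A_0}p_j\le3n\qquad\text{throughout }\mathcal B .
$$

*The bottleneck.* In $\mathcal B$, therefore, $D$ increases at rate at most $3n$ and decreases at rate at least $D-3n$. Reversibility gives
$$
P_{\rm i}(D=d+1)\le\tfrac34P_{\rm i}(D=d)\qquad(7n\le d<10n).
$$
The stationary flux out of $\mathcal B$ is thus at most $N(3/4)^{3n}P_{\rm i}(\mathcal B)$. Starting from $P_{\rm i}(\cdot\mid\mathcal B)$, the probability of leaving by time $t$ is at most $tN(3/4)^{3n}$. By Theorem 1, $P_{\rm i}(\mathcal B)\le\frac12$, so the indicator of $\mathcal B$ shows that the gap is at most $2N(3/4)^{3n}$. ∎

### 4.8 Ordinary starts avoid the traps: proof of Theorem 3

Let $k_0$ be the initial number of active neurons. Let $R_t$ be the set of initially active neurons that have not been updated by time $t$. It takes at most $N+1$ values, and these are independent of the recording.

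*Few neurons are switched on.* We claim that, with probability tending to one, every such value $R$ with $k=|R|$ and $y=y_k\ge1/(2L)$ satisfies
$$
\sum_jp_j\le2k/L^6\quad\text{in every state }A\supseteq R\text{ with }|A\setminus R|\le k/L^4.\tag{13}
$$
Put $n=\lceil k/L^6\rceil$. By independence, a union bound is needed only over these values of $R$ and the sets $U$ of size $n$. Apply Lemma 2 and (1), with $c_1=0$, and with $c_2=1$ or $c_2=2\sqrt L/y$ respectively. This gives
$$
\frac{Y(U,R)}n\le\begin{cases}\frac12y^2+\ell+O(\ln L)&\text{if }y\le L,\\[2pt]2y\sqrt L&\text{if }y>L.\end{cases}
$$
By Lemma 1(c), replacing $R$ by $A$ changes $Y/n$ by at most $L\|W\|_{2k/L^4}\le Cy/\sqrt L$.

By (5), the mean of $F_j$ over $U$ is then at most $-(a-1)L/2$ in the first case, and at most $-2L$ in the second. So fewer than $n$ neurons exceed these levels. The others contribute at most $m^ck$ to $\sum_jp_j$: by Lemma 7(c) in the first case, and because $m^2N\le m^ck$ in the second. This proves (13).

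*Descent.* Uniformly for $t\le L$ we have $|R_t|=k_0e^{-t}+o(N)$ in probability. Let $t_1\le L$ be the first time at which $\beta\sqrt{k_0e^{-t}/N}\le2/(3L)$.

The number $D_t$ of active neurons outside $R_t$ has drift $\sum_jp_j-D_t$. Its martingale part is $o(N)$ in probability. As long as $t\le t_1$ and $D_t\le|R_t|/L^4$, inequality (13) therefore gives
$$
e^tD_t\le2tk_0/L^6+o(N),\qquad\text{and so}\qquad D_t\le3|R_t|/L^5 .
$$
The condition on $D_t$ is thus never violated, and at time $t_1$ we have $y_S\le3/(4L)$.

By Lemma 7(a), $S$ has drift at most $-S/10$ whenever $S\ge2mN$ and $y_S\le1/L$. Its jumps have size one and total rate at most $N$. By comparison with a biased random walk, with probability tending to one $S$ falls below $3mN$ within $O_m(1)$ sweeps, and then stays below $4mN$ for an exponentially long time.

*Equilibration.* Below $4mN$ the dynamics coincides with that of $P_{\rm s}$. The latter has gap at least $\frac12$, and $\min P_{\rm s}\ge e^{-O_m(N)}$ by (3) and (4). It therefore comes within $o(1)$ of $P_{\rm s}$ in $O_m(N)$ sweeps, from any state. Finally, $P_{\rm s}$ is exponentially close to $P_{\rm i}$. ∎

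### 4.9 Absence of traps: proof of Theorem 4

Now $L'-2\ell\ge cL$. We first show that, with high probability,
$$
\sum_jp_j\le(1-c)S\qquad\text{in every state with }S\ge2mN.\tag{14}
$$
By Lemma 7 it suffices to treat intermediate $S=k$. For these it suffices to show that fewer than $n=\lceil(1-\tau)k\rceil$ neurons have $p_j>m^\tau$, where $\tau$ is a small constant.

If $U$ were a set of $n$ such neurons, (11) would give
$$
Y(U,A)\ge n\big(\tfrac12y_k^2+L'-2\tau L\big).
$$
Put $q=|U\cap A|/k$. By (1), $\operatorname{Var}Y\le y_k^2k(1+q^2)+o(N)$. Lemma 2, with $c_1=0$ and $c_2=n/(k(1+q^2))$, bounds the probability of this event by
$$
\exp\Big(-\frac{(1-\tau)^2(L'-2\tau L)\,k}{1+q^2}+k\Big).
$$
There are at most $\exp((2-q)\ell k+O(k\ln L))$ pairs $(U,A)$ with this overlap. Moreover,
$$
(2-q)(1+q^2)=2-q(1-q)^2\le2 .
$$
For small $\tau$ the union bound is therefore at most $e^{-ckL}$. Summing over $k$ and $q$ proves (14).

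We finish with the Lyapunov argument of [24]. Let $\Phi=e^{\lambda S}$, with $\lambda>0$ a small constant. Then
$$
\mathcal L\Phi/\Phi\le(e^\lambda-1)\sum_jp_j-(1-e^{-\lambda})S .
$$
By (14) this is at most $-cmN$ for $S\ge2mN$. By Lemma 7(a) it is at most $CmN$ otherwise.

For every $f$ we have $\mathrm E_{\rm i}[-f^2\mathcal L\Phi/\Phi]\le\mathcal E_{\rm i}(f)$. This follows from the inequality $(f^2/\Phi-f'^2/\Phi')(\Phi-\Phi')\le(f-f')^2$, where primes denote values at a neighbouring state. Consequently,
$$
\mathrm E_{\rm i}f^2\le\mathcal E_{\rm i}(f)+C\,\mathrm E_{\rm i}\big[f^2\,\mathbf 1_{S<2mN}\big].
$$

Subtract a constant from $f$ so that $\mathrm E_{\rm s}f=0$. By Lemma 5, the last expectation is at most $2\mathrm E_{\rm s}f^2\le4\mathcal E_{\rm s}(f)$.

Two neighbouring states with weights $x,x'$ enter the Dirichlet form with coefficient $xx'/(x+x')$, divided by the normalizing constant. This coefficient increases in both weights. The weights of $P_{\rm s}$ are at most those of $P_{\rm i}$, and the two normalizing constants agree up to a factor $1+o(1)$. So $\mathcal E_{\rm s}(f)\le2\mathcal E_{\rm i}(f)$.

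Altogether $\operatorname{Var}_{\rm i}f\le C\mathcal E_{\rm i}(f)$, that is, $t_{\rm rel}\le C$. ∎
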